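\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}\,\mathbb{E}_{\theta\sim\hat\rho_\lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The price of cross-entropy: sharp PAC-Bayesian misclassification rates for deep neural networks with Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian neural network classifiers are fitted with the cross-entropy loss and judged by their misclassification risk. Most guarantees for them assume that the class probability is regular, although a good classifier needs only a regular decision boundary. We determine what happens when only the boundary is smooth. We study the Gibbs posterior with parameter $\lambda$ over deep ReLU networks with standard Gaussian weights, each layer being fully connected to the previous one and to the input. For a $\beta$-H\"older boundary in dimension $d$, with $\kappa=(d-1)/\beta<1$ and margin exponent $\alpha$, we prove that its worst-case excess risk equals
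$\lambda^{-(1+\alpha)/(2+\alpha+\alpha\kappa)}+\min(1,\lambda/n)^{1+\alpha}$
up to logarithmic factors. The ordinary posterior therefore has no polynomial rate. The best $\lambda$ gives the exponent $(1+\alpha)/(3+\alpha+\alpha\kappa)$, strictly below the minimax exponent $(1+\alpha)/(2+\alpha+\alpha\kappa)$. We also obtain a distribution-free oracle inequality for the misclassification risk with leading constant one. Finally, for plain fully connected networks, we show that even the posterior predictive classifier is not uniformly consistent when the Bayes classifier is constant and the noise is bounded.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Rates of convergence in classification rest on one of two kinds of regularity \cite{AT}. One may assume that the class probability $\eta(x)=P(Y=1\mid X=x)$ is smooth. Alternatively, one may assume only that the set $\{\eta\ge1/2\}$ has a smooth boundary \cite{MT,Tsy}. The second assumption is what makes classification easier than regression: $\eta$ may be impossible to estimate while the optimal decision can be learned quickly.

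Deep networks can exploit a smooth boundary when they are trained with the hinge loss \cite{KOK} or the $0$--$1$ loss \cite{Meyer}. In practice they are trained with cross-entropy, which is also the loss that defines a Bayesian neural network. For this loss, the available results on smooth boundaries require $\eta$ to be close to $0$ or $1$ \cite{KOK}, or confine the output to a small range on which the loss is almost linear \cite{ZSZ1}. The possibility that cross-entropy training is suboptimal is raised in \cite{ZSZ2}.

Our starting point is the work of Mai \cite{Mai}, who studies the cross-entropy Gibbs posterior with $\lambda\asymp n$ over fully connected networks with a Gaussian prior. A misclassification bound is stated there under a margin condition, when the true logit is realized by the network. That bound passes through the cross-entropy risk, so it carries no information once $\eta$ is hard to estimate. This leaves a basic question. Does the posterior find a simple decision boundary when $\eta$ is complicated, and how should $\lambda$ be chosen for that purpose?

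We answer this question with matching upper and lower bounds, for Gaussian networks whose layers also receive the input. Let $n^{-r}$ be the minimax rate for smooth boundaries with margin exponent $\alpha$. Up to logarithms, the worst-case excess risk of the Gibbs posterior is
\[
\lambda^{-r}+\min(1,\lambda/n)^{1+\alpha}.
\]
The first term is the minimax rate at sample size $\lambda$. The second is a selection bias. Among the places where $\eta$ is just above $1/2$, the posterior singles out preferentially those whose labels happened to be negative. The common value that it fits there is too low by about $\lambda/n$, and so crosses the threshold. No choice of $\lambda$ makes both terms as small as $n^{-r}$.

\textit{More on related works and our contributions}:
The upper bound builds on an idea of B\l asiok et al.\ \cite{Bla}. Since networks are closed under post-processing, minimizers of the population loss are multicalibrated in the sense of \cite{HKRR}, and multicalibration controls other losses \cite{Omni}. The results of \cite{Bla} do not address sample complexity. We prove a finite-sample version for Gaussian posteriors, using the stability of Gibbs measures \cite{BE,McT}. Earlier negative results for convex surrogates \cite{LS,BLSS} and for Bayesian classification \cite{GL} rely on a model that cannot represent $\eta$. Our lower bounds come instead from the flexibility of the prior. To our knowledge, they are the first to identify a polynomial price of cross-entropy for a Bayesian deep network that persists at the best temperature. PAC-Bayesian bounds for sparse networks with the hinge loss can be found in \cite{Mai2}.

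\paragraph{Structure of the paper}
Section~\ref{sc_not} defines the networks and the prior. Section~\ref{sc_cls} contains the oracle inequality and the sharp rates. Section~\ref{sc_plain} treats plain networks and the predictive classifier. All proofs are in \ref{sc_proof}.

\section{Notations and definitions}\label{sc_not}
\subsection{Notations}

Let $d\ge2$ and $\Omega=[0,1]^d$, and write $x=(x',x_d)$. Put $\phi(u)=u_+=\max(u,0)$ and $\sigma(u)=(1+e^{-u})^{-1}$. The Kullback--Leibler divergence is $\cK$. We write $\|h\|_{C^\beta}\le H$ if the derivatives of $h$ of order less than $\beta$ are bounded by $H$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

The constants $c,\mathcal C>0$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on the fixed quantities $d,D,C,B,\alpha,\beta,H$. They do not depend on $n$, $\lambda$ or the distribution of the data. Throughout, $n$ is larger than such a constant.

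\subsection{Fully connected deep neural networks}

A \emph{plain} network of depth $L$ and width $D$ is given by $x^{(0)}=x$ and
\begin{equation}\label{eq_plain}
x^{(l)}=\phi(W_lx^{(l-1)}+b_l)\in\mathbb R^D\quad(l<L),\qquad f_\theta(x)=W_Lx^{(L-1)}+b_L\in\mathbb R.
\end{equation}
An \emph{input-connected} network \cite{Neal,Duv} also feeds $x$ to every layer. With $x^{(0)}=0$,
\begin{equation}\label{eq_ic}
x^{(l)}=\phi(W_lx^{(l-1)}+V_lx+b_l)\quad(l\le L),\qquad f_\theta(x)=\min(x^{(L)},2C)-C .
\end{equation}
Here the last layer has one unit, the others have $D$ units, and $C\ge1$ is fixed. Thus $\|f_\theta\|_\infty\le C$, as is assumed in \cite{Mai}.

In both cases the prior $\pi$ gives probability $2^{-l}$ to the depth $L=l\ge1$, and given $L$ all parameters are independent $\mathcal N(0,1)$. The width is any fixed $D\ge D_0$, where $D_0$ is an absolute constant. The prior does not depend on $n$, $\alpha$ or $\beta$.

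It is convenient to describe narrow networks as programs. A \emph{program} has $D$ real registers. Initially the first holds a number $u\in[-C,C]$ and the others hold $0$. Each instruction overwrites one register with an affine function of the registers and of $x\in\Omega$, or with $\phi$ of such a function. The output is the final value of the first register, and the \emph{length} is the number of instructions.

A program is \emph{admissible}, with constant $B$, if its coefficients are bounded by $B$ and it is stable in the following sense. If errors of size at most $\delta\le n^{-B}$ are added to all registers, initially and after each instruction, then the registers stay in $[-B,B]$ and the output changes by at most $n^B\delta$. A \emph{patch} is a map $T:[-C,C]\times\Omega\to[-C,C]$ computed by an admissible program. We write $Tf(x)=T(f(x),x)$. Examples are given in Lemma~\ref{lem_prog}.

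\section{Results for binary classification}\label{sc_cls}
\subsection{Setting}

We observe i.i.d.\ pairs $(X_i,Y_i)\in\Omega\times\{-1,1\}$, $i\le n$, with law $P$ and marginal $P_X$. With $\ell(y,u)=\log(1+e^{-yu})$, the Gibbs posterior is
\[
\hat\rho_\lambda({\rm d}\theta)\propto\exp[-\lambda r_n(\theta)]\,\pi({\rm d}\theta),\qquad r_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i,f_\theta(X_i)).
\]
The parameter $\lambda$ is deterministic, and $\lambda=n$ gives the ordinary posterior. The network predicts $1$ when $f_\theta(x)\ge0$ and $-1$ otherwise. Its misclassification risk is $R_{0/1}(\theta)$, and $R^*_{0/1}$ is the Bayes risk over all measurable classifiers. Following \cite{Mai}, we study
\[
\cE_{n,\lambda}(P)=\Ep[R_{0/1}(\theta)]-R^*_{0/1}.
\]
In this section $f_\theta$ is the network \eqref{eq_ic}. Fix $\alpha\ge0$ and $H\ge1$.

\begin{assume}\label{as_margin}
$P_X(|\eta-1/2|\le t)\le Ht^\alpha$ for all $0<t<1/2$.
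\end{assume}

This is the margin condition of \cite{MT,Tsy}. It is void for $\alpha=0$, and \cite{Mai} uses $\alpha=1$.

\subsection{An oracle inequality for the misclassification risk}

We first show that a posterior draw passes every calibration test that has a short program, however far $\sigma(f_\theta)$ may be from $\eta$.

\begin{theorem}\label{thm_cal}
Let $1\le\lambda\le n$ and $S\ge1$. Let $a:[-C,C]\times\Omega\to[-1,1]$ be such that, for each $s\in[0,1/2]$, the map $(u,x)\mapsto u+s\,a(u,x)$ is a patch of length at most $S$. Put $V=\Ep\int|a(f_\theta(x),x)|\,{\rm d}P_X$. Then, for every $P$,
\[
\Ep\int a(f_\theta(x),x)\,[\eta(x)-\sigma(f_\theta(x))]\,{\rm d}P_X
\le\mathcal C\Big[\sqrt{\frac{VS\log n}{\lambda}}+\frac{S\log n}\lambda+\frac\lambda nV\Big].
\]
\end{theorem}

For $g:\Omega\to[0,1]$, let $R_{0/1}(g)$ be the risk of predicting $1$ with probability $g(x)$.

\begin{theorem}\label{thm_or}
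Let $1\le\lambda\le n$ and $S\ge\log n$. Let $g:\Omega\to[0,1]$ be computed by an admissible program of length at most $S$ that leaves one register unused. Then, for every $P$,
\[
\Ep[R_{0/1}(\theta)]\le R_{0/1}(g)+\mathcal C\Big[\sqrt{\frac{S\log n}\lambda}+\frac\lambda n\Big].
\]
If Assumption~\ref{as_margin} holds, then also
\[
\cE_{n,\lambda}(P)\le2[R_{0/1}(g)-R^*_{0/1}]+\mathcal C\Big[\Big(\frac{S\log n}\lambda\Big)^{\frac{1+\alpha}{2+\alpha}}+\Big(\frac\lambda n\Big)^{1+\alpha}\Big].
\]
\end{theorem}

\begin{remark}
The oracle inequalities of \cite{Mai} compare cross-entropy risks. Theorem~\ref{thm_or} compares misclassification risks, and $S$ measures the complexity of a classifier, with no reference to $\eta$. For a Gibbs posterior built on the $0$--$1$ loss, the classical remainder is $\cK/\lambda+\lambda/n$ \cite{Cat,Alq}. The square root that appears here changes the optimized rate from $n^{-1/2}$ to $n^{-1/3}$. The next subsection shows that this loss is real.
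\end{remark}

\subsection{Sharp excess risk bounds for smooth decision boundaries}

Fix $\beta>d-1$.

\begin{assume}\label{as_bd}
There is $h:[0,1]^{d-1}\to[1/3,2/3]$ with $\|h\|_{C^\beta}\le H$ such that $\eta(x)\ge1/2$ if $x_d\ge h(x')$ and $\eta(x)\le1/2$ otherwise. On the strip $\{1/4\le x_d\le3/4\}$, the measure $P_X$ has a density bounded by $H$.
\end{assume}

Let $\cP$ be the class of distributions satisfying Assumptions~\ref{as_margin} and~\ref{as_bd}, and put
\[
\kappa=\frac{d-1}\beta\in(0,1),\qquad r=\frac{1+\alpha}{2+\alpha+\alpha\kappa}.
\]
Uniformly over $\cP$, the candidate decision sets have bracketing entropy $O(\varepsilon^{-\kappa})$ in $L^1(P_X)$. Empirical $0$--$1$ risk minimization therefore attains the rate $n^{-r}$, which is the minimax rate for such boundaries; see \cite{MT,Tsy} and \cite[(1.6), (1.9)]{AT}. Our main result is the following.

\begin{theorem}\label{thm_main}
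Put $\Psi_n(\lambda)=\lambda^{-r}+\min(1,\lambda/n)^{1+\alpha}$. For all $1\le\lambda\le n^2$,
\[
(\log n)^{-\mathcal C}\,\Psi_n(\lambda)\ \le\ \sup_{P\in\cP}\cE_{n,\lambda}(P)\ \le\ \mathcal C(\log n)^3\,\Psi_n(\lambda).
\]
\end{theorem}

Minimizing $\Psi_n$ gives the exact price of cross-entropy.

\begin{corollary}\label{cor_main}
Up to powers of $\log n$,
\[
\inf_{1\le\lambda\le n^2}\ \sup_{P\in\cP}\cE_{n,\lambda}(P)\asymp n^{-\frac{1+\alpha}{3+\alpha+\alpha\kappa}},
\]
and this order is attained at $\lambda=n^{(2+\alpha+\alpha\kappa)/(3+\alpha+\alpha\kappa)}$. If $\lambda\asymp n$, the worst-case excess risk is at least a negative power of $\log n$.
\end{corollary}

The second term of $\Psi_n$ is present even when there is no boundary to learn.

\begin{prop}\label{prop_over}
Let $1\le\lambda\le n^2$ and $\tau_1=\min(1,\lambda/n)$. If $n\tau_1^{3+\alpha}\ge(\log n)^{\mathcal C}$, then there is a finitely supported $P\in\cP$, with $\eta>1/2$ on the whole support, such that $\cE_{n,\lambda}(P)\ge\tau_1^{1+\alpha}(\log n)^{-\mathcal C}$.
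\end{prop}

\begin{remark}
For $\alpha=1$ and very smooth boundaries, the minimax exponent approaches $2/3$, while the best exponent of the Gibbs posterior approaches $1/2$. The rate in Corollary~\ref{cor_main} is also slower than the rate obtained in \cite{KOK} for the hinge loss, whose exponent is $(1+\alpha)/(2+\alpha+\alpha\kappa+\kappa)$.
\end{remark}

\begin{remark}
The choice $\lambda\asymp n$ of \cite{Mai} is the natural one for the cross-entropy risk. When only the boundary is regular, classification requires a polynomially smaller $\lambda$. This does not conflict with bounds that assume a smooth or realizable logit, because the class probabilities in Proposition~\ref{prop_over} become rougher as $n$ grows.
\end{remark}

\section{Results for plain networks}\label{sc_plain}

One might attribute the failure at $\lambda\asymp n$ to the input connections, to the clipping of the output, or to the use of a single posterior draw. It survives the removal of all three. Let $f_\theta$ be the plain network \eqref{eq_plain}. The \emph{predictive classifier} $\hat g$ predicts $1$ exactly when $\E_{\theta\sim\hat\rho_\lambda}\sigma(f_\theta(x))\ge1/2$.

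\begin{theorem}\label{thm_plain}
Fix $\tau>0$ and take $\lambda=\tau n$. There is $\gamma>0$ such that
\[
\limsup_{n\to\infty}\ \sup_{P:\ \eta\ge1/2+\gamma}\ \big\{\E R_{0/1}(\hat g)-R^*_{0/1}\big\}>0 .
\]
The same holds for $\cE_{n,\lambda}(P)$.
\end{theorem}

\begin{remark}
The case $\tau=1$ is exact Bayesian model averaging. Every $P$ in the supremum has a constant Bayes classifier and bounded noise, so predicting the majority label of the sample has exponentially small excess risk. The proof uses only two features of the prior: its output bias is Gaussian, and it stores $m$ arbitrary bits with probability $e^{-O(m)}$ (Lemma~\ref{lem_mem}).
\end{remark}

\section{Conclusion}

Suitably tempered, a cross-entropy posterior over input-connected Gaussian networks learns a smooth decision boundary without estimating the class probability. It does so at a rate whose exponent we have determined, and which falls short of the minimax exponent for every finite $\alpha$. At the usual temperature it has no polynomial rate.

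Several questions remain open. For plain networks we have proved the failure at $\lambda\asymp n$, but not the sharp rate. Proposition~\ref{prop_over} uses atoms away from the boundary, and the rate may be better if $P_X$ has a bounded density on the whole cube. Our lower bounds also do not cover a data-driven $\lambda$, or an output range that shrinks with $n$.

\appendix
\section{Proof}\label{sc_proof}

Write $\tau=\lambda/n$ and $\bar y=(1+y)/2$. For a finite data set $\cD$, let $\cL(f)=\sum_{(x,y)\in\cD}\ell(y,f(x))$ and $\rho_\cD\propto e^{-\tau\cL}\pi$. We regard these measures as laws of $f=f_\theta$. The loss is $1$-Lipschitz in $u$, and since $\partial_u\ell=\sigma(u)-\bar y$ and $\partial_u^2\ell\le1/4$,
\begin{equation}\label{eq_taylor}
\ell(y,u)-\ell(y,u+v)\ge v(\bar y-\sigma(u))-v^2/8 .
\end{equation}
We use the Donsker--Varadhan inequality $\E_\rho F\le\cK(\rho,\pi)+\log\E_\pi e^F$, which is an equality for $\rho\propto e^F\pi$ \cite{Cat}. The network is \eqref{eq_ic}, except in the last subsection.

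\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem_patch}
Let $\tau\le n$ and let $T$ be a patch of length $S\ge1$. For every $\cD$,
\[
\E_{f\sim\rho_\cD}\exp\{\tau[\cL(f)-\cL(Tf)]\}\le e^{\Lambda},\qquad\Lambda=\mathcal CS\log n+|\cD|/n^2 .
\]
In particular, $\tau\,\E_{\rho_\cD}[\cL(f)-\cL(Tf)]\le\Lambda$. If $T(u,x)=f_0(x)$ does not depend on $u$, then $-\log\E_\pi e^{-\tau\cL}\le\tau\cL(f_0)+\Lambda$.
\end{lemma}

\begin{proof}
Let $\theta$ have depth $L$. We extend it to a parameter $\theta'$ of depth $L+S+2$, keeping all its entries. Let $\delta=c\,n^{-B-3}$ with $c$ small.

Layer $L$ of $\theta'$ has the old output unit $z=x^{(L)}\ge0$ and $D-1$ new units. We require all parameters of these new units, and of units $2,\dots,D$ of layer $L+1$, to be negative. Their inputs are nonnegative, so these units vanish identically. We require the parameters of the first unit of layer $L+1$ to be within $\delta$ of those of $\phi(2C-z)=C-f_\theta(x)$. Both the exact and the perturbed unit vanish for $z\ge4C$. They therefore differ by $O(\delta)$, however large $z$ is.

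Each of the next $S$ layers executes one instruction. A register with value $v$ is stored in a unit as $v+B+1$, or as $v$ if it has just been produced by $\phi$. Surplus connections have weight zero. The last layer computes $\phi(C+\text{output})$. This defines reference parameters of size $O(1)$, and we require the actual parameters to be within $\delta$ of them. By induction on the layers, the units remain bounded and encode a run of the program with errors $O(\delta)$. Admissibility gives $\|f_{\theta'}-Tf_\theta\|_\infty\le n^{-3}$, and hence $\tau|\cL(f_{\theta'})-\cL(Tf_\theta)|\le|\cD|/n^2$.

These requirements concern $O(S)$ Gaussian variables independent of $\theta$, and have probability at least $e^{-O(S\log n)}$. The greater depth costs a factor $2^{-S-2}$. Integrating over $\theta$ and summing over $L$ gives $\E_\pi e^{-\tau\cL(f)}\ge e^{-\Lambda}\E_\pi e^{-\tau\cL(Tf)}$. This proves the first and third claims, and the second follows by Jensen's inequality.
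\end{proof}

Call a program \emph{short} if it has length $O(\log n)$, bounded coefficients and bounded register values.

\begin{lemma}\label{lem_prog}
The following hold with an absolute number of registers.
\begin{enumerate}
\item[(i)] Short programs are admissible. So is a program that adds up $O(n)$ short programs of $x$, with bounded partial sums, and then applies a short program to $u$, $x$ and the sum.
\item[(ii)] On bounded inputs, short programs compute minima, maxima and the ramps $t\mapsto\min(1,\phi(Mt))$ for $0<M\le n^{O(1)}$. They compute products on $[-1,1]^2$ up to an error $n^{-3}$.
\item[(iii)] If $\|h\|_{C^\beta}\le H$ and $1/n\le\varepsilon\le1$, then some sum as in (i), of length $O(\varepsilon^{-\kappa}\log n)$, is uniformly within $\varepsilon$ of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each instruction is $O(1)$-Lipschitz, so a short program amplifies errors by $n^{O(1)}$. In a sum, each term is computed afresh from $x$, and the errors in the registers holding $u$ and the partial sum only add up.

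(ii) Use $\max(s,t)=s+\phi(t-s)$. A ramp is obtained by repeated doubling and clipping to $[0,1]$. For products we follow Yarotsky \cite{Yar}. With $\Delta(t)=\min(2t,2-2t)$, the function $t-\sum_{i\le k}4^{-i}\Delta^{\circ i}(t)$ is within $4^{-k}$ of $t^2$ on $[0,1]$, and $st=|\frac{s+t}2|^2-|\frac{s-t}2|^2$.

(iii) Take a grid of mesh $c\,\varepsilon^{1/\beta}$ in $[0,1]^{d-1}$. Glue the Taylor polynomials of $h$ at the grid points with the partition of unity formed by products of tent functions. The result is within $\varepsilon/2$ of $h$. It is a sum of $O(\varepsilon^{-\kappa})$ terms with bounded partial sums. Each term is a bounded multiple of a product of $O(1)$ tents and affine factors with values in $[-1,1]$. Computing these products one factor at a time by (ii) adds a total error $O(n^{-2})$.
\end{proof}

\begin{lemma}\label{lem_margin}
Under Assumption~\ref{as_margin}, every random function $a:\Omega\to[0,1]$ satisfies $\E\int a\,{\rm d}P_X\lesssim(\E\int a\,|\eta-1/2|\,{\rm d}P_X)^{\alpha/(1+\alpha)}$.
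\end{lemma}

\begin{proof}
This is standard \cite{Tsy}, and trivial for $\alpha=0$. If $V$ denotes the left side, then $\E\int a|\eta-1/2|\,{\rm d}P_X\ge t(V-Ht^\alpha)$. Take $t=\frac12(V/2H)^{1/\alpha}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_cal}}

For $z=(x,y)$ and $s\in(0,1/2]$, let $F(f,z)=s\,a\,(\bar y-\sigma(f(x)))-s^2a^2/8$, where $a=a(f(x),x)$. Then $|F|\le2s|a|$. Put $Z_n=(X_n,Y_n)$. By Lemma~\ref{lem_patch}, \eqref{eq_taylor} and the symmetry of the sample,
\[
\E\,\E_{\hat\rho_\lambda}F(f,Z_n)\le\mathcal CS\log n/\lambda .
\]
Let $Z'$ be an independent observation, and let $\rho'$ be the posterior with $Z_n$ replaced by $Z'$. The left side equals $\E\,\E_{\rho'}F(f,Z')$. Each loss varies by at most $2C$ over $[-C,C]$, so ${\rm d}\rho'/{\rm d}\hat\rho_\lambda\in[e^{-4C\tau},e^{4C\tau}]$. Replacing $\rho'$ by $\hat\rho_\lambda$ thus changes the expectation by at most $2s(e^{4C\tau}-1)V\lesssim s\tau V$. If $M$ denotes the left side in the theorem, we obtain
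\[
M\lesssim\frac{S\log n}{s\lambda}+sV+\tau V .
\]
Take $s=\min\{1/2,(S\log n/(\lambda V))^{1/2}\}$. \qed

\subsection{Proof of Theorem~\ref{thm_or}}

We may assume $S\log n\le\lambda$. Let $\chi(u)=\min(1,\phi(n^2u))$. We first compare $\chi(f)$ with $\one\{f\ge0\}$. Given the depth and the other parameters, the posterior density of $b_L$ is proportional to $e^{-b^2/2}w(b)$, where $\log w$ is $\lambda$-Lipschitz. On moving from any point a distance at most $1/\lambda\le1$ in the direction of the origin, this density decreases by a factor of at most $e^{3/2}$. It is therefore bounded by $5\lambda$. Hence $\hat\rho_\lambda(0\le f(x)\le n^{-2})\le5/n$ for every $x$, and it suffices to bound the risk of $\chi\circ f$.

Put $a(u,x)=g(x)-\chi(u)$. For $s\le1/2$, the map $u+sa$ takes values in $[-C,C]$. It is a patch of length $O(S)$, because $u$ can be kept in the unused register while $g$ is computed. Moreover,
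\[
R_{0/1}(\chi\circ f)-R_{0/1}(g)=2\int a\,(\eta-\sigma(f))\,{\rm d}P_X+\int a\,(2\sigma(f)-1)\,{\rm d}P_X .
\]
The last integrand is nonpositive unless $0<f<n^{-2}$, and then it is at most $n^{-2}$. Theorem~\ref{thm_cal} with $V\le1$ gives the first claim.

Let $e$ and $e_g$ be the expected excess risks of $\chi\circ f$ and $g$. With $g^*=\one\{\eta\ge1/2\}$ we have $|a|\le|g-g^*|+|\chi\circ f-g^*|$. Lemma~\ref{lem_margin} then gives $V\lesssim(e+e_g)^{\alpha/(1+\alpha)}$. By Theorem~\ref{thm_cal} and Young's inequality,
\[
e\le e_g+\tfrac13(e+e_g)+\mathcal C\big[(S\log n/\lambda)^{\frac{1+\alpha}{2+\alpha}}+\tau^{1+\alpha}\big],
\]
which gives the second claim. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm_main}}

Put $\lambda'=\lambda/\log^2n$. We may assume $\lambda\le n$ and $\lambda'\ge64$, since otherwise the bound is trivial. Let $z(x)=x_d-h(x')$. By Assumption~\ref{as_bd}, $P_X(|z|\le\varepsilon)\lesssim\varepsilon$ for all $\varepsilon>0$. Let $\varepsilon_i=2^{-i}$, and let $I$ be the largest index with $\varepsilon_I\ge\lambda'^{-1/(1+\kappa)}$. Since $\kappa<1$, we have $r\le1/(1+\kappa)$, and so
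\begin{equation}\label{eq_I}
\varepsilon_I+\varepsilon_I^{-\kappa}/\lambda'\lesssim\lambda'^{-r}.
\end{equation}

Fix $3\le i\le I$, and let $h_i$ be the $\varepsilon_i$-approximation of $h$ from Lemma~\ref{lem_prog}. Let $\zeta$ be the trapezoid equal to $1$ on $[3,9]$ and to $0$ outside $[2,10]$. Define
\[
a_i(u,x)=\min\Big\{\zeta\Big(\frac{x_d-h_i(x')}{\varepsilon_i}\Big),\ 1-\min(1,\phi(nu))\Big\}.
\]
Then $a_i=1$ if $u\le0$ and $4\varepsilon_i\le z\le8\varepsilon_i$. Wherever $a_i>0$, we have $u\le1/n$ and $0<z\le11\varepsilon_i$, and therefore $\eta\ge1/2$. By Lemma~\ref{lem_prog}, Theorem~\ref{thm_cal} applies to $a_i$ with $S\lesssim\varepsilon_i^{-\kappa}\log n$.

Put $V_i=\Ep\int a_i\,{\rm d}P_X$ and $e_i=\Ep\int a_i(\eta-1/2)\,{\rm d}P_X$. The band $\{4\varepsilon_i\le z\le8\varepsilon_i\}$ contributes at most $2e_i$ to the excess risk. As $\sigma(u)\le1/2+\tau$ wherever $a_i>0$, Theorem~\ref{thm_cal} gives
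\[
e_i\lesssim\sqrt{V_i\varepsilon_i^{-\kappa}/\lambda'}+\varepsilon_i^{-\kappa}/\lambda'+\tau V_i .
\]
We have $V_i\lesssim\varepsilon_i$, and $V_i\lesssim e_i^{\alpha/(1+\alpha)}$ by Lemma~\ref{lem_margin}. Thus $V_i\varepsilon_i^{-\kappa}\lesssim e_i^{(1-\kappa)\alpha/(1+\alpha)}$. Since $2-(1-\kappa)\alpha/(1+\alpha)=1/r$, solving the inequality and using \eqref{eq_I} yields $e_i\lesssim\lambda'^{-r}+\tau^{1+\alpha}$.

These $O(\log n)$ bands cover $\{z\ge4\varepsilon_I\}$. The set $\{z\le-4\varepsilon_I\}$ is treated in the same way, with the signs of $u$, $x_d-h_i$ and $a_i$ reversed. The remaining set has mass $O(\varepsilon_I)$. Summing and using \eqref{eq_I} proves the bound. \qed

\subsection{Proof of Proposition~\ref{prop_over}}

Let $K=\mathcal C\log^2n$, with the constant so large that $\Lambda\le K+|\cD|/n^2$ in Lemma~\ref{lem_patch} for all the short patches used below. We may assume $n\tau_1^{3+\alpha}\ge K^{25+5\alpha}$. Set
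\[
q=K^{-2},\qquad\bar k=K^2/\tau_1,\qquad\gamma=\tau_1K^{-5},\qquad p=\gamma^\alpha K^{-10},\qquad m=\lfloor np/\bar k\rfloor .
\]
Then $K^{12}/\tau_1^2\le m\le n$ and $\bar k\le n$.

\paragraph{The distributions}
For $0\le j\le m$, let $x_j$ have first coordinate $j/m$ and all other coordinates equal to $1$. Given $w\in[0,1/2]$, assign independent types to the atoms $j\ge1$:
\begin{itemize}
\item \emph{noisy}, with probability $q$: the intensity $k_j$ is uniform on $[0,\bar k]$, and $\eta(x_j)=\eta_0:=1/2+\gamma$;
\item \emph{pure}, with probability $w$: $k_j=\bar k$ and $\eta(x_j)=1$;
\item \emph{empty} otherwise: $k_j=0$.
\end{itemize}
Put $P_X(x_j)=k_j/n$, and give the remaining mass, which is at least $1-p$, to $x_0$ with $\eta(x_0)=1$. Every such $P$ belongs to $\cP$, with $h\equiv1/2$, because $p\le\gamma^\alpha$. We bound the average of $\cE_{n,\lambda}(P)$ over this random $P$.

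We first work with an idealized data set $\cD$. It contains $n$ copies of $(x_0,1)$. At each $x_j$ with $j\ge1$, it contains $N_j^+$ positive and $N_j^-$ negative labels. Given $P$, these counts are independent Poisson variables with means $k_j\eta(x_j)$ and $k_j(1-\eta(x_j))$. Let $N_j=N_j^++N_j^-$ and $N_0=n$. Note that $\E|\cD|\le2n$, and that $|\cD|\le n^2$ with probability at least $1-e^{-n}$.

Write $\langle\psi\rangle_j=\E_{\rho_\cD}\psi(f(x_j))$. Let $\mu_j$ be the posterior law of $f(x_j)$ when the data at $x_j$ are removed. Then $\mu_j$ is independent of the type, the intensity and the counts of atom $j$. The bracket $\langle\cdot\rangle_j$ is the expectation under $\mu_j$ tilted by $\sigma(u)^{\tau N_j^+}\sigma(-u)^{\tau N_j^-}$.

We use two nonincreasing ramps. The function $\psi_1$ falls linearly from $1$ to $0$ on $[1/2,3/4]$, and $\psi_2$ does so on $[-\gamma,0]$. For $u\le3/4$ we have
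\[
\ell(1,u)-\ell(1,C)\ge c_1:=\ell(1,3/4)-\ell(1,1)>0 .
\]

\paragraph{Step 1: an atom without data usually receives a high value}
Let $f_0$ minimize the loss over $[-C,C]$ at each noisy atom and equal $C$ at all other atoms. Then $\cL(f_0)\le\cL(f)$ for every network $f$. We can take $f_0$ to be $C$ minus one tent function for each noisy atom. By Lemmas~\ref{lem_patch} and~\ref{lem_prog},
\[
0\le\Phi(w):=-\E\log\E_\pi e^{-\tau[\cL(f)-\cL(f_0)]}\le K(1+qm)+1 .
\]
The function $\Phi$ is a polynomial in $w$. Its derivative is the sum over $j$ of the effect of changing atom $j$ from empty to pure. With $N$ an independent Poisson variable of mean $\bar k$, the inequality $-\log y\ge1-y$ gives
\[
\Phi'(w)=-\sum_{j=1}^m\E\log\int e^{-\tau N[\ell(1,u)-\ell(1,C)]}\mu_j({\rm d}u)\ge\frac12\sum_{j=1}^m\E\int\psi_1\,{\rm d}\mu_j ,
\]
because $\E e^{-c_1\tau N}\le1/2$. By the mean value theorem, we can fix $w\in(0,1/2)$ such that
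\begin{equation}\label{eq_default}
\frac1m\sum_{j=1}^m\E\int\psi_1\,{\rm d}\mu_j\le4Kq+\frac{4(K+1)}m\le\frac18 .
\end{equation}

\paragraph{Step 2: atoms of full intensity are fitted}
For $v\in[-C,C]$, projecting $u$ onto the interval with center $v$ and radius $2C\min(1,m|x_1-j/m|)$, where $x_1$ denotes the first coordinate of $x$, is a short patch. It sets $f(x_j)$ to $v$ and changes no other atom.

Let $j$ be pure or $j=0$, and take $v=C$. By Lemma~\ref{lem_patch} and Markov's inequality,
\[
\langle\psi_1\rangle_j\le\exp(K+|\cD|/n^2-c_1\tau N_j).
\]
With probability at least $1-e^{-cK^2}$ we have $N_j\ge\bar k/2$ and $|\cD|\le n^2$, and then the right side is at most $e^{-cK^2}$. Since $\E N_j^2\le2n^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_pure}
\E[N_j\langle\psi_1\rangle_j\mid j\text{ pure}]\le1/n,\qquad\E[N_0\langle\psi_1\rangle_0]\le1/n .
\end{equation}

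Now let $j$ be noisy with $k_j=\bar k$, and take $v=0$. If $f(x_j)=u$, the patch lowers the loss by $N_j\log\cosh(u/2)-(N_j^+-N_j^-)u/2$. By Chebyshev's inequality, with probability $1-o(1)$ we have $N_j\ge\bar k/2$ and $|N_j^+-N_j^-|=o(\bar k)$. The decrease is then at least $c\bar k$ for all $u\in[1/2,C]$. Markov's inequality gives, as before,
\begin{equation}\label{eq_full}
\E[\langle\psi_1\rangle_j\mid j\text{ noisy},\,k_j=\bar k]\ge7/8 .
\end{equation}

\paragraph{Step 3: the selection bias}
Let $\E_k$ denote the expectation given that $j$ is noisy with $k_j=k$, averaged over $1\le j\le m$. For $i=1,2$, let $d_i^\pm(k)$ be the $\E_k$-expected change of $\langle\psi_i\rangle_j$ when one label $\pm1$ is added at $x_j$. A positive label tilts the law of $f(x_j)$ by an increasing function, and a negative label tilts it by a decreasing one. Hence $d_i^+\le0\le d_i^-$. Each tilt changes the density by a factor in $[e^{-2C\tau},e^{2C\tau}]$, so
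\begin{equation}\label{eq_d}
|d_i^\pm(k)|\le\min\{1,\ (e^{2C\tau}-1)\,\E_k\langle\psi_i\rangle_j\}.
\end{equation}
Define
\[
F(k)=\E_k\langle\psi_1\rangle_j,\qquad G_i(k)=\E_k\big[(\eta_0N_j-N_j^+)\langle\psi_i\rangle_j\big],\qquad\bar G_i=\frac1{\bar k}\int_0^{\bar k}G_i(k)\,{\rm d}k .
\]
A Poisson variable $N$ of mean $\nu$ satisfies $\E[Ng(N)]=\nu\,\E g(N+1)$ and $\partial_\nu\E g(N)=\E[g(N+1)-g(N)]$. Since $\eta_0N_j-N_j^+=\eta_0N_j^--(1-\eta_0)N_j^+$, it follows that
\[
F'=\eta_0d_1^++(1-\eta_0)d_1^-,\qquad G_i=k\,\eta_0(1-\eta_0)(d_i^--d_i^+).
\]
The signs of $d_1^\pm$ then give $G_1(k)\ge\frac k2\max(F'(k),0)$.

By \eqref{eq_default}, $F(0)\le1/8$, and by \eqref{eq_d}, $F'\lesssim\tau_1$. So $F(k_*)\le1/4$ for $k_*=c/\tau_1$ with $c$ small. Together with \eqref{eq_full}, this yields
\begin{equation}\label{eq_G1}
\bar G_1\ge\frac{k_*}{2\bar k}\,[F(\bar k)-F(k_*)]\gtrsim K^{-2}.
\end{equation}

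We now introduce the weighted frequency of wrong decisions at noisy atoms,
\[
\epsilon=\frac1{\bar k^2}\int_0^{\bar k}k\ \E_k\,\rho_\cD(f(x_j)<0)\,{\rm d}k\in[0,1].
\]
Note that $\psi_2(u)\le\one\{u<0\}$. If $\tau\le1$, then \eqref{eq_d} gives $\bar G_2\lesssim\tau\bar k\epsilon=K^2\epsilon$. If $\tau>1$, the Cauchy--Schwarz inequality gives $G_2(k)\le[k(k+1)\E_k\langle\psi_2\rangle_j]^{1/2}$, so that $\bar G_2\lesssim\bar k\sqrt\epsilon$. In both cases
\begin{equation}\label{eq_G2}
\bar G_2\lesssim K^2\sqrt\epsilon .
\end{equation}

\paragraph{Step 4: the bias forces wrong decisions}
Let $\psi=\psi_1-\psi_2\in[0,1]$, and consider the short patch $T(u,x)=u-\gamma\psi(u)$. Wherever $\psi(u)>0$, we have $u>-\gamma$ and so $\sigma(u)-\eta_0\ge-5\gamma/4$. By \eqref{eq_taylor}, the patch lowers the loss at a noisy atom with $f(x_j)=u$ by at least
\[
\gamma\big[(\eta_0N_j-N_j^+)\psi(u)-2\gamma N_j\big].
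\]
At a pure atom or at $x_0$, it raises the loss by at most $\gamma N_j\psi_1(u)$. Taking expectations in the second claim of Lemma~\ref{lem_patch} and using \eqref{eq_pure}, we find
\[
\tau\gamma\Big[qm(\bar G_1-\bar G_2-2\gamma\bar k)-\frac{m+1}n\Big]\le K+1 .
\]
Here $\gamma\bar k=K^{-3}$ and $\tau\gamma qm\ge K^5$. Thus $\bar G_1-\bar G_2\lesssim K^{-3}$. By \eqref{eq_G1} and \eqref{eq_G2}, we conclude that $\epsilon\gtrsim K^{-8}$.

\paragraph{Step 5: return to the actual sample}
Fix $P$. In the actual sample, the number $M$ of observations outside $x_0$ is binomial with success probability at most $p$. Its total variation distance from the Poisson law with the same mean is at most $p$ \cite{BH}. We can therefore couple the sample with $\cD$ so that, with probability at least $1-p$, they coincide outside $x_0$.

On that event, $\rho_\cD$ is $\hat\rho_\lambda$ tilted by $e^{-\tau M\xi}$, where $\xi=\ell(1,f(x_0))-\ell(1,C)\ge0$. Their total variation distance is at most $1-\E_{\hat\rho_\lambda}e^{-\tau M\xi}\le\tau M\,\E_{\hat\rho_\lambda}\xi$. The patch of Step~2 at $x_0$ gives $\tau(n-M)\E_{\hat\rho_\lambda}\xi\le K+1$. The distance is thus at most $2(K+1)M/n$, a bound that is trivial when $M\ge n/2$.

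Replacing $\rho_\cD$ by $\hat\rho_\lambda$ in the definition of $\epsilon$ therefore changes it by $O(Kp)=O(K^{-9})$. The new value $\epsilon'$ still satisfies $\epsilon'\gtrsim K^{-8}$. A wrong decision at a noisy atom costs $2\gamma k_j/n$. Hence the average of $\cE_{n,\lambda}(P)$ is at least
\[
2\gamma\,qm\,\bar k\,\epsilon'/n\gtrsim\gamma\,q\,p\,K^{-8}=\tau_1^{1+\alpha}K^{-25-5\alpha},
\]
and some $P$ attains this bound. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm_main}}

We first show that
\begin{equation}\label{eq_low1}
\sup_{P\in\cP}\cE_{n,\lambda}(P)\gtrsim\lambda^{-r}(\log n)^{-3\beta}\qquad\text{if }\tau\le1/2 .
\end{equation}
Let $t=\frac14\lambda^{-1/(2+\alpha+\alpha\kappa)}$, $J=\lceil t^{-\alpha/\beta}\log^3n\rceil$ and $m=J^{d-1}$. Divide $[0,1]^{d-1}$ into $m$ equal cubes. On the $j$th cube place a rescaled copy $\varphi_j$ of a fixed smooth bump, equal to $1$ on the concentric cube $Q_j'$ of half the side.

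For $\omega\in\{-1,1\}^m$, let $h_\omega=1/2-cJ^{-\beta}\sum_j\omega_j\varphi_j$, with $c$ so small that $h_\omega$ meets the requirements of Assumption~\ref{as_bd}. Let
\[
Q_j=Q_j'\times\{|x_d-1/2|\le cJ^{-\beta}/2\}.
\]
The total volume $v$ of these cells satisfies $t^\alpha(\log n)^{-3\beta}\lesssim v\le t^\alpha$. Let $P_X$ be Lebesgue measure on the cells plus an atom of mass $1-v$ at $x_0=(1,\dots,1)$. Put $\eta=1/2+\omega_jt$ on $Q_j$ and $\eta(x_0)=1$. This defines $P_\omega\in\cP$.

Let $f^*$ be the logit of $\eta$ on the cells, with $f^*(x_0)=C$, and put $\Delta(f)=\cL(f)-\cL(f^*)$. For each network $f$ we have $\E e^{-\Delta(f)}\le1$. Indeed, the factors from the cells are likelihood ratios, and the factors from $x_0$ are at most $1$. The Donsker--Varadhan and Jensen inequalities give $\E\,\E_{\hat\rho_\lambda}\Delta\ge-\E\cK(\hat\rho_\lambda,\pi)$. On the other hand, Lemma~\ref{lem_patch} with $f_0(x)=C\phi(4x_d-3)$ gives
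\[
\tau\E_{\hat\rho_\lambda}\Delta+\cK(\hat\rho_\lambda,\pi)=-\log\E_\pi e^{-\tau\Delta}\le\tau\Delta(f_0)+\mathcal C\log n .
\]
Since $f_0=0$ on the cells and $f_0(x_0)=C$, we have $\E\Delta(f_0)\le4nvt^2$. Therefore
\[
(1-\tau)\,\E\cK(\hat\rho_\lambda,\pi)\le4\lambda t^{2+\alpha}+\mathcal C\log n=o(m),
\]
where we used $\lambda t^{2+\alpha}\le t^{-\alpha\kappa}$ and $m\ge t^{-\alpha\kappa}\log^3n$.

Let $s_j(f)\in[-1,1]$ be the average over $Q_j$ of the label predicted by $f$. The excess risk of $f$ is at least $tv(1-m^{-1}\sum_j\omega_js_j(f))$. For uniform $\omega$ and fixed $f$, we have $\E_\omega\exp(\frac12\sum_j\omega_js_j(f))\le e^{m/8}$. The Donsker--Varadhan inequality then gives
\[
\E_\omega\E\,\E_{\hat\rho_\lambda}\sum_j\omega_js_j(f)\le m/4+o(m).
\]
So the average excess risk is at least $tv/2$, which proves \eqref{eq_low1}.

It remains to combine the two bounds. If $\tau>1/2$, Proposition~\ref{prop_over} alone suffices, because $\Psi_n\le2$. If $\tau\le1/2$ and Proposition~\ref{prop_over} applies, we use it together with \eqref{eq_low1}. If it does not apply, then $\lambda\tau^{2+\alpha}<(\log n)^{\mathcal C}$. As $r\le(1+\alpha)/(2+\alpha)$, this gives $\tau^{1+\alpha}\le(\log n)^{\mathcal C}\lambda^{-r}$, and \eqref{eq_low1} suffices. \qed

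\subsection{Proof of Theorem~\ref{thm_plain}}

The network is now \eqref{eq_plain}, and constants may depend on $\tau$. The next lemma uses the bit extraction technique of \cite{BMM}.

\begin{lemma}\label{lem_mem}
There is a constant $A$ and, for each $m=\nu2^\nu$ with $\nu\in\mathbb N$, there are points $x_1,\dots,x_m\in\Omega$ with the following property. For every fixed $U>0$, all large $m$ and every $J\subset\{1,\dots,m\}$,
\[
\pi\big(f(x_j)\ge U\text{ for }j\in J,\ \ |f(x_j)|\le1\text{ for }j\notin J\big)\ge e^{-Am}.
\]
\end{lemma}

\begin{proof}
Put $M=2^\nu$. Index the points by pairs $(i,l)$ with $1\le i\le M$ and $1\le l\le\nu$, and let their first two coordinates be $(s,t)=(i/M,l/\nu)$. Let $\omega_{il}\in\{0,1\}$ indicate membership of $J$. Put $v_i=\sum_l\omega_{il}4^{-l}$ and $v_0=0$.

The first layer copies $s$ and $t$ into registers, and the input is not read again. In $O(M)$ instructions we compute
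\[
\sum_{i'=1}^M(v_{i'}-v_{i'-1})\Big[\phi\Big(s-\frac{i'-1}M\Big)-\phi\Big(s-\frac{i'}M\Big)\Big]=\frac{v_i}M ,
\]
with errors amplified by $O(M^2)$. After $\nu$ doublings we have $v=v_i$. For $l'=1,\dots,\nu$, we then extract the digit $\omega=\phi(8v-1)-\phi(8v-2)$, replace $v$ by $4v-\omega$, and add $\min\{\omega,\phi(1/\nu-|t-l'/\nu|)\}$ to an accumulator. The accumulator ends at $\omega_{il}/\nu$, and $O(\log\nu)$ further instructions produce $\omega_{il}$.

This program has length $O(M)$ and is admissible, with $m$ in place of $n$ and an absolute constant $B$. Implement it by layers as in Lemma~\ref{lem_patch}, and let the linear output layer multiply by $U+1$. A precision $m^{-O(1)}$ for each parameter suffices once $m$ is large in terms of $U$. The prior probability is then at least $\exp[-O(M\log m)-O(U^2)]$, and $M\log m\lesssim m$.
\end{proof}

Assign independent types to these $m$ points. A point is noisy with probability $1/2$, and then has intensity $1$ and $\eta=1/2+\gamma$. It is pure with probability $w\in[0,1/2]$, and then has intensity $k$ and $\eta=1$. Otherwise it is empty. Let $\cD$ consist of the corresponding Poisson counts, with no additional atom. Define $N_j^\pm$, $N_j$, $\mu_j$ and $\langle\cdot\rangle_j$ as before, and let $p_j=\langle\sigma\rangle_j$ be the predictive probability at $x_j$.

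We choose the constants in the following order:
\[
A'=A+2\tau,\quad N_*=\lceil48A'/\tau\rceil,\quad p_*=\frac{e^{-1}2^{-N_*}}{N_*!},\quad\gamma=\frac{p_*}{16},\quad R=\frac{96A'}{p_*\min(1,\tau)} .
\]
Let $k_*\ge1$ be such that a Poisson variable of mean $k_*$ is at least $N_*$ with probability at least $1/2$, and put $U=R+\log k_*$.

Let $\Phi(w,k)=-\E\log\E_\pi e^{-\tau\cL}$. It is nonnegative and increasing in both arguments. Apply Lemma~\ref{lem_mem} with $J$ the set of pure points. On the event in the lemma, each noisy label has loss at most $2$ and each pure label has loss at most $e^{-U}$. So $\Phi\le A'm$ for $k\le e^U$. Take $(w,\log k)$ uniform on $[0,1/2]\times[\log k_*,U]$. By Markov's inequality, some such $(w,k)$ satisfies
\begin{equation}\label{eq_two}
\partial_w\Phi\le6A'm,\qquad k\,\partial_k\Phi\le3A'm/R .
\end{equation}

\paragraph{Pure points leave a small residual}
By the Poisson differentiation formula,
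\[
\partial_k\Phi=-\E\sum_{\rm pure}\log\langle\sigma^\tau\rangle_j\ge\min(1,\tau)\,\E\sum_{\rm pure}(1-p_j).
\]
Adding a positive label at $x_j$ increases $p_j$. The identity $\E[Ng(N)]=k\,\E g(N+1)$ and \eqref{eq_two} therefore give
\begin{equation}\label{eq_res}
\E\sum_{\rm pure}N_j(1-p_j)\le k\,\E\sum_{\rm pure}(1-p_j)\le mp_*/32 .
\end{equation}

\paragraph{Some noisy points are mistaken for pure ones}
Let $\Gamma_j(s)=-\log\int\sigma^s\,{\rm d}\mu_j$. This function is concave and increasing, with $\Gamma_j(0)=0$. We have $\partial_w\Phi=\sum_j\E\,\Gamma_j(\tau N)$, where $N$ is Poisson with mean $k$. By \eqref{eq_two}, $\sum_j\E\,\Gamma_j(\tau N_*)\le12A'm$.

If $(N_j^+,N_j^-)=(N_*,0)$, then
\[
1-p_j\le\langle-\log\sigma\rangle_j=\Gamma_j'(\tau N_*)\le\Gamma_j(\tau N_*)/(\tau N_*).
\]
Averaged over $j$, the right side has mean at most $1/4$. A point is noisy and has these counts with probability at least $p_*/2$, independently of $\mu_j$. Hence
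\begin{equation}\label{eq_lucky}
\E\sum_{\rm noisy}N_j(p_j-1/2)_+\ge mp_*/8 .
\end{equation}

\paragraph{The output bias compensates}
Gaussian integration by parts in $b_L$ gives
\[
\E_{\rho_\cD}b_L=\tau\sum_j(N_j^+-N_jp_j).
\]
By the Donsker--Varadhan inequality, $(\E_{\rho_\cD}b_L)^2\le2\cK(\rho_\cD,\pi)\le-2\log\E_\pi e^{-\tau\cL}$. The sum therefore has expectation $O(\sqrt m)$. Using \eqref{eq_res} and $\E\sum_{\rm noisy}(N_j^+-N_j/2)=\gamma m/2$, we obtain, for large $m$,
\[
\E\sum_{\rm noisy}N_j(p_j-1/2)\le\frac{\gamma m}2+\frac{mp_*}{32}+O(\sqrt m)\le\frac{3mp_*}{32}.
\]
Subtracting this from \eqref{eq_lucky} gives $\E\sum_{\rm noisy}N_j(1/2-p_j)_+\ge mp_*/32$. Since $\E\sum_{\rm noisy}N_j^2=m$, the Cauchy--Schwarz inequality yields
\[
\E\sum_{\rm noisy}(1/2-p_j)_+^2\ge m(p_*/32)^2 .
\]
Each summand is at most $\one\{p_j<1/2\}$, and also at most $\rho_\cD(f(x_j)<0)$.

Let $P_X$ be proportional to the intensities, so that each noisy point has mass at least $e^{-U}/m$. Both the predictive classifier and a posterior draw then have average excess risk at least $c_*=2\gamma e^{-U}(p_*/32)^2$, which does not depend on $m$. Given the types and $|\cD|=n$, the data are an i.i.d.\ sample of size $n$ from $P$, and $\rho_\cD=\hat\rho_{\tau n}$. Finally, $|\cD|\ge m/4$ with probability tending to one. So for each of the two classifiers and all large $m$, some $P$ with $\eta\ge1/2+\gamma$ and some $n\ge m/4$ give an expected excess risk of at least $c_*/2$. \qed

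\end{document}
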